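# Exact Segmentation of Digital Balls Using Total Variation: The Optimal Order of the Stencil Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation minimization with horizontal and vertical differences preserves the edges of nested squares. We determine how long the differences must be to preserve round objects instead. In any fixed dimension $d\ge2$, a translation-invariant stencil with nonnegative weights that exactly preserves a large digital ball of radius $n$ must have radius at least of order $n^{(d-1)/(2d-1)}$. This order is attained, even for concentric shells that are alternately bright and dark. If the shells may form a staircase, the optimal order rises to $n^{1/2}$. The upper bounds require shells of thickness proportional to $n$ and a sufficiently wide background, and they persist under sufficiently small noise. For stencil radii $R$ from these thresholds up to order $n/\log n$, the number of differences needed per pixel is $n/R$, within a logarithmic factor.

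## 1 Introduction

A segmentation method is exact on an image if it assigns every pixel to the correct object. Total variation minimization [17] can be exact because its solutions have flat regions separated by jumps. Coleman, Li and Mariano [8] used it, under the name Image Simplification, to segment pulmonary nodules. They showed that orthogonal differences preserve the edges of concentric squares, and that small noise does no harm if bright and dark regions alternate. They conjectured that adding diagonal differences replaces squares by octagons. The natural model of a nodule, however, is a ball. We ask how many differences must be added, and how long they must be, before balls are preserved.

In the continuum, isotropy settles the matter. Strong and Chan [18] solved the problem for radial step images, and the stability of edges under noise is studied in [6, 9]. Mazón, Rossi and Toledo [14] developed the corresponding theory of calibrable sets for nonlocal perimeters. These results do not account for the pixel grid.

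On the grid, the closest exact results that we know are rectilinear. With the $\ell_1$ total variation, an image that is constant on the cells of a rectangular grid remains so [12, 13]. For a digital disc those cells are very small, and many false edges remain possible.

Larger neighborhoods are the usual remedy for grid bias. Boykov and Kolmogorov [3] chose weights that approximate Euclidean length, and Braides and Solci [4] proved compactness for lattice energies of growing range. Chambolle and Kreutz [7] showed that periodic interactions of fixed range always give a crystalline limit. This work concerns limiting energies. It does not decide whether a particular pixel stays attached to its object.

We answer the exact question up to constant factors, for translation-invariant sums of absolute differences. For a ball of radius $n$ on a sufficiently wide background, the least stencil radius has order $n^{1/3}$ in the plane and $n^{2/5}$ in three dimensions. Staircases of concentric shells of thickness proportional to $n$ need order $n^{1/2}$ in the worst case. Thus the alternation hypothesis, which enters [8] because of noise, changes the exponent here even without noise.

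The scale $n^{1/3}$ is familiar from Jarník's convex lattice polygons [11], and $n^{1/2}$ from pinning in threshold dynamics [15]. Our general exponent comes from the covering of lattice points by hyperplanes, studied by Bárány, Harcos, Pach and Tardos [2]. We use their covering argument and adapt their count of vectors with a short integer normal.

Section 2 formulates the problem and states the theorems. Section 3 describes the stencils that attain the bounds. The proofs are in the appendix.

## 2 Total Variation for Round Objects

Fix $d\ge2$ and $0<\gamma\le1/3$. The constants in the theorems depend only on $d$ and $\gamma$. An *image* is a real function on $\Omega=\{1,\dots,M\}^d$. A *stencil* is an even function $w\ge0$ on $\mathbb Z^d\setminus\{0\}$ with finite nonempty support $V$. Its *radius* is the largest Euclidean length of a vector in $V$, and its *size* is $m=|V|$. Set

$$\mathrm{TV}(u)=\sum_{\{x,y\}\subset\Omega}w(x-y)\,|u(x)-u(y)|.$$

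The Image Simplification problem for an image $f$ is

$$\min_u \mathrm{TV}(u)\quad\text{s.t.}\quad\|u-f\|_2\le\sigma. \tag{1}$$

Choose any center $z\in\mathbb R^d$. Write $S_r=\{x\in\mathbb Z^d:|x-z|\le r\}$ for $r>0$, and $S_0=\emptyset$. Choose $N\ge1$ and radii

$$0=r_0<r_1<\dots<r_N\le n,\qquad r_i-r_{i-1}\ge\gamma n.$$

The *regions* are the sets $A_i=S_{r_i}\setminus S_{r_{i-1}}$ and the background $A_{N+1}=\Omega\setminus S_{r_N}$. An *image of nested balls at scale $n$* is constant on each region and has different values on consecutive regions. It has *margin* $L$ if $S_{Ln}\subset\Omega$. We always require margin at least 2. The image is *alternating* if its successive jumps alternate in sign. In particular, the image of a single ball is alternating.

Call $u$ *faithful* to $f$ if it is constant on each region and its jumps between consecutive regions have the same signs as those of $f$. A stencil *preserves* $f$ if (1) has a faithful solution for some $\sigma>0$. It *recovers* $f$ if, for each sufficiently small $\sigma>0$ and all sufficiently small noise $\varepsilon$ (depending on $\sigma$), the problem with data $f+\varepsilon$ has a unique solution, and that solution is faithful to $f$. Our lower bounds rule out preservation, and our constructions give recovery. Put

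$$\alpha=\frac{d-1}{2d-1}.$$

**Theorem 1 (Lower Bounds for Balls)** *There are $c>0$ and $n_0$ with the following property. If a stencil of radius $R$ and size $m$ preserves some image of nested balls at a scale $n\ge n_0$, then*

$$R\ge c\,n^{\alpha}\qquad\text{and}\qquad m\ge c\,n/R.$$

The stencil in Theorem 1 may be tailored to the center and radii of the image. The next theorem shows that tailoring gains little, since one unweighted stencil serves for all of them.

**Theorem 2 (Alternating Nested Balls)** *There is a constant $C$ such that, whenever $n\ge2$ and*

$$Cn^{\alpha}\le R\le \frac{n}{C\log n},$$

*some stencil of radius at most $R$ and size at most $C(n/R)\log n$ recovers every alternating image of nested balls at scale $n$ with margin $C$. Its nonzero weights equal 1, and it contains all $3^d-1$ orthogonal and diagonal neighbors.*

In the plane, a stencil of radius $O(n^{1/3})$ has size $O(n^{2/3})$. At that radius both bounds of Theorem 1 are therefore attained with no logarithm.

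Alternation cannot be dropped from Theorem 2.

**Theorem 3 (Staircases)**

*(a) There is $c>0$ such that, for every sufficiently large integer $n$, some image of two nested balls at scale $n$ is preserved by no stencil of radius less than $c\sqrt n$. Its margin may be arbitrarily large.*

*(b) If $C$ is large enough and also $R\ge C\sqrt n$, the stencil in Theorem 2 can be chosen to recover every image $f$ of nested balls at scale $n$ with margin $C$. For such $f$ and every $0<\sigma<\|f-\operatorname{avg}(f)\|_2$, all solutions of (1) are constant on each region.*

The last statement says that regions may merge at large $\sigma$, but no false edge ever appears. This is the behavior observed computationally in [8].

## 3 Constructing the Stencil

Measure positions from the center of the balls. For a stencil with unit weights, define the discrete curvature

$$\kappa(x)=\sum_{v\in V}\operatorname{sgn}\big(|x+v|-|x|\big).$$

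Pairing $v$ with $-v$ gives

$$\#\{v\in V:2|x\cdot v|<|v|^2\}\le\kappa(x)\le\#\{v\in V:2|x\cdot v|\le|v|^2\}. \tag{2}$$

So $\kappa(x)$ counts stencil vectors that are nearly tangent to the sphere through $x$. They lie in a slab of thickness about $R^2/n$. When $R\ll\sqrt n$, such a slab holds far more than its share of lattice points if it contains a dense lattice hyperplane. A boundary pixel with that tangent plane can then split off from the ball.

We therefore discard the vectors on or near dense hyperplanes. For a large integer $k$, let

$$V_0=\Big\{v\in\mathbb Z^d:\ 0<|v|\le R,\ \ |q\cdot v|>2k\ \text{ for all }q\in\mathbb Z^d\text{ with }0<|q|\le \frac{kn}{R^2}\Big\}. \tag{3}$$

If $R\ge kn^\alpha$, only a small fraction of the vectors is discarded. If $R\ge k\sqrt n$, none is. Next, keep each pair $\pm v$ in $V_0$ independently with probability

$$p=\min\big(1,\ \sqrt k\,n\log n/R^{d+1}\big). \tag{4}$$

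Finally, add the $3^d-1$ neighbors and give every vector weight 1.

This construction bounds $\kappa$ from above at every point near the spheres, which is enough for alternating images. A staircase also needs a lower bound on $\kappa$ along the inner boundary of each step. That bound holds when nothing is discarded.

## 4 Concluding Remarks

The exact results for nested squares extend to nested balls, but only with stencils that grow as a power of the object's radius. For the images of Section 2, the optimal power is $(d-1)/(2d-1)$ under alternation and $1/2$ without it.

A logarithmic gap remains in the stencil size. The constant $C$ comes from a compactness argument and is not explicit, and we have not estimated the admissible noise level. The lower bounds concern translation-invariant weights, so they do not cover the spatially varying weights also considered in [8].

## 5 Appendix: proofs

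The letters $c,C$ denote positive constants that may change from line to line, and $\omega_d$ is the volume of the unit ball. For a function $g$, write $g(X)=\sum_{x\in X}g(x)$. Put

$$E(X,Y)=\sum_{x\in X,\,y\in Y}w(x-y),\qquad P(X)=E(X,\mathbb Z^d\setminus X),\qquad P_\Omega(X)=E(X,\Omega\setminus X).$$

We may assume that $n$ is large and $R<\gamma n$. Otherwise the lower bounds are trivial, and the hypotheses of the upper bounds fail for large $C$. Stencil vectors then join only equal or consecutive regions. For a region $A$ and $U\subset A$, define

$$b(x)=\sum_{y\in\Omega}w(x-y)\operatorname{sgn}(f(x)-f(y)),\qquad h_A=\frac{b(A)}{|A|},$$

$$F_A(U)=E(U,A\setminus U)+b(U)-h_A|U|.$$

We have $F_A(\emptyset)=F_A(A)=0$. Replacing $f$ by $-f$ replaces $F_A(U)$ by $F_A(A\setminus U)$. Call the stencil *strict* for $f$ if $F_A(U)>0$ for every region $A$ and every nonempty proper subset $U$. The first lemma is the cut form of the standard optimality conditions; compare [8, 10].

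**Lemma 1 (Optimality Conditions)** *If the stencil preserves $f$, then $F_A\ge0$ for every region. If it is strict for $f$, then it recovers $f$.*

**Proof:** At a faithful image $u$, the directional derivative of TV in the direction $\phi$ is $\langle b,\phi\rangle$ plus the total variations of $\phi$ within the separate regions. Decompose $\phi$ into level sets on each region. It follows that $g\in\partial\mathrm{TV}(u)$ exactly when

$$g(A)=b(A),\qquad g(U)\le E(U,A\setminus U)+b(U)\quad\text{for all }A\text{ and }U\subset A. \tag{5}$$

If $u$ solves (1) with $\sigma>0$, a nonnegative multiple of $f-u$ is a subgradient. This subgradient is constant on $A$, so it equals $h_A$ there. Hence $F_A\ge0$.

Now assume strictness. Let $\Pi$ average an image over each region, and let $h$ be the image equal to $h_A$ on $A$. It is nonzero because $|b(A_1)|=P(A_1)>0$. Set

$$u=\Pi(f+\varepsilon)-\lambda h,\qquad \lambda=\frac{\sqrt{\sigma^2-\|\varepsilon-\Pi\varepsilon\|_2^2}}{\|h\|_2}.$$

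Then $\|f+\varepsilon-u\|_2=\sigma$, and $u$ is faithful when $\sigma$ is small and $\|\varepsilon\|_2\le\sigma/2$. By strictness, $(f+\varepsilon-u)/\lambda=h+(\varepsilon-\Pi\varepsilon)/\lambda$ satisfies (5) for small $\varepsilon$. Thus $u$ minimizes the strictly convex function $\lambda\mathrm{TV}(\cdot)+\frac12\|\cdot-f-\varepsilon\|_2^2$. It is therefore the unique constrained solution. ■

We need two elementary lattice facts. First, let $L_v(X)$ be the number of cosets of $\mathbb Zv$ that meet $X$. If $X$ consists of the lattice points of a bounded convex set, then $L_v(X)=|X\setminus(X-v)|$, and

$$P(X)=\sum_v w(v)L_v(X). \tag{6}$$

Second, let $q\in\mathbb Z^d$ be primitive. The lattice $\mathbb Z^d\cap q^\perp$ has covolume $|q|$. If $q_i\ne0$, it contains the $d-1$ independent vectors $q_ie_j-q_je_i$, each of length at most $|q|$. Its covering radius is therefore less than $d|q|$. Each hyperplane $q\cdot x=j$, $j\in\mathbb Z$, meets $\mathbb Z^d$ in a translate of this lattice.

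**Proof of Theorem 1 (Lower Bounds for Balls):** Let $S=A_1$, $r=r_1$ and $h=h_S$. We may assume that $S$ is brighter than $A_2$. Lemma 1 gives

$$P(U)\ge h|U|\quad(U\subset S),\qquad h=P(S)/|S|. \tag{7}$$

Let $T=\sum_vw(v)|v|$. Splitting a translation into unit steps gives $L_v(S)\le C|v|n^{d-1}$. Since $|S|\ge cn^d$, we have $h\le CT/n$.

Fix a primitive vector $q$. Let $H$ be the set of pixels of $S$ at which $q\cdot x$ is largest, and let $\tau$ be the signed distance of their hyperplane from the center. The next lattice hyperplane contains no pixel of $S$. By the covering radius bound, $r^2-(\tau+1/|q|)^2<d^2|q|^2$. It follows that

$$\operatorname{diam}H\le2\sqrt{r^2-\tau^2}\le C\big(|q|+\sqrt{n/|q|}\big).$$

If $v\in V$ is orthogonal to $q$, deleting $H$ removes every coset of $\mathbb Zv$ that meets $H$. Such a coset contains at most $1+\operatorname{diam}H/|v|$ pixels of $H$. Apply (6) and (7) to $S\setminus H$:

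$$h|H|\ge P(S)-P(S\setminus H)\ge\sum_{v\perp q}w(v)\,\frac{|v|\,|H|}{R+\operatorname{diam}H}.$$

Consequently

$$\sum_{v\perp q}w(v)|v|\le\frac{CT}{n}\Big(R+|q|+\sqrt{n/|q|}\Big). \tag{8}$$

Every $v\in V$ is orthogonal to a primitive $q$ with $|q|\le CR^{1/(d-1)}$. Indeed, take $Q=\lceil(dR)^{1/(d-1)}\rceil$. The inner product with $v$ takes at most $dQR+1<(Q+1)^d$ values on $\{0,\dots,Q\}^d$, so two points give the same value. Divide their difference by its greatest common divisor.

Choose one such $q$ for each $v$, and let $J$ be the number of distinct vectors chosen. Then $J\le m$ and $J\le CR^{d/(d-1)}$. The $i$th shortest of them has length at least $ci^{1/d}$. Summing (8) and canceling $T$ gives

$$n\le C\big(JR+\sqrt n\,J^{1-1/(2d)}\big),\qquad\text{so}\qquad J\ge c\min\big(n/R,\ n^{1-\alpha}\big).$$

Whichever term gives the minimum, the bound $J\le CR^{d/(d-1)}$ yields $R\ge cn^\alpha$. Then $n^{1-\alpha}\ge cn/R$, and so $m\ge J\ge cn/R$. ■

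**Proof of Theorem 3(a) (Staircases):** Center the balls at a lattice point, taken as the origin. Put $\ell=\lfloor n/2\rfloor$, $S=S_{\sqrt{\ell^2-1}}$ and $f=1_S+1_{S_n}$. Suppose that a stencil of radius $R\le\sqrt\ell/2$ preserves $f$; for larger $R$ there is nothing to prove. For $A=S_n\setminus S$ and $h=h_A$, Lemma 1 says that

$$P(S\cup U)-P(S)\ge h|U|\quad(U\subset A), \tag{9}$$

with equality at $U=A$. For each $v$, a lattice point nearest to a point of $v^\perp$ of length $3n/4$ belongs to $S_n$, and its coset misses $S$. Hence $h>0$ by (6).

Let $\beta=\sum_{v_d=0}w(v)$. The pole $ne_d$ is the only pixel of $S_n$ at its height, so deleting it lowers $P(S_n)$ by at least $\beta$. Taking $U=A\setminus\{ne_d\}$ in (9) gives $\beta\le h$.

Next take $U=\{1,\dots,j\}^{d-1}\times\{\ell\}\subset A$, where $j=\lfloor\frac12\sqrt{\ell/d}\rfloor$. If $x\in U$ and $v\in V$ has $v_d\ge1$, then $x+v\notin S\cup U$. Also $x-v\in S$, because

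$$|x-v|^2\le\ell+(\ell-1)^2\le\ell^2-1.$$

The contributions of $v$ and $-v$ to the left side of (9) therefore cancel. A vector with $v_d=0$ moves at most $dR|U|/j$ pixels out of $U$. Thus $h\le\beta dR/j\le hdR/j$, and $R\ge j/d\ge c\sqrt n$. ■

For the upper bounds we consider sequences, indexed by $k\to\infty$, with

$$n\ge2,\qquad kn^\alpha\le R\le \frac{n}{k\log n},\qquad\text{margin }k. \tag{10}$$

Then $R\to\infty$, $R\log n=o(n)$ and $n=o(M)$. We suppress the index, and all assertions are for large $k$. Constants may depend on the sequence, but not on $k$. Positions are measured from the center unless stated otherwise. Define

$$a=\frac{\omega_{d-1}}{(d+1)\omega_d},\qquad W=amR,\qquad\kappa_0(x)=\frac{(d-1)W}{|x|}.$$

The number $a$ is the mean of $\max(v_1,0)$ over the unit ball.

**Lemma 2 (Stencil Estimates)** *Under (10), the random choices in Section 3 can be made so that $m\le k(n/R)\log n$ and the following hold.*

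*(a) Uniformly over intersections $K$ of at most $d$ halfspaces, the fraction of $V/R$ in $K$ differs by $o(1)$ from the fraction of the unit ball in $K$.*

*(b) For every $\xi\in[-\frac12,\frac12]^d$, at least $cm$ vectors $v\in V$ satisfy $\operatorname{dist}(v\cdot\xi,\mathbb Z)\ge c\min(1,R|\xi|)$.*

*(c) For fixed $\delta>0$, $\kappa(x)\le\kappa_0(x)+o(W/n)$ uniformly over $x\in\mathbb R^d$ with $\delta n\le|x|\le n$. If $R\ge k\sqrt n$, then $\kappa(x)=\kappa_0(x)+o(W/n)$ there.*

**Proof:** We first prove (a)–(c) for $V_0$.

Put $Q=kn/R^2$. Since $\alpha\ge1/3$, we have $Q\le R$. Only primitive $q$ matter in (3). By the second lattice fact, each hyperplane $q\cdot v=j$ contains at most $CR^{d-1}/|q|$ lattice points with $|v|\le R$. The number of discarded vectors is thus at most

$$CkR^{d-1}\sum_{0<|q|\le Q}\frac1{|q|}\le Ck(RQ)^{d-1}=Ck^d\,\frac{n^{d-1}}{R^{2d-1}}\,R^d\le Ck^{1-d}R^d.$$

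Hence $|V_0|\sim\omega_dR^d$, and (a) follows from the same statement for the full lattice ball.

For (b), let $\xi\ne0$ and let $\xi_i$ be a coordinate of largest absolute value. Put $j=\lfloor\min(R/2,1/(2|\xi_i|))\rfloor$. Then $c\min(1,R|\xi|)\le j|\xi_i|\le1/2$. For each lattice vector $v$ with $|v|\le R/2$, one of $v\cdot\xi$ and $(v+je_i)\cdot\xi$ is at distance at least $j|\xi_i|/2$ from $\mathbb Z$. This gives $cR^d$ vectors, of which only $o(R^d)$ are discarded.

For (c), put $r=|x|$. Write $v=(v',v'')$, with $v'$ orthogonal to $x$ and $v''$ the component along $x$. Apply the linear map

$$v\mapsto(y,\tau)=(v'/R,\ rv''/R^2).$$

It takes $\mathbb Z^d$ to a lattice $\Lambda$ of covolume $r/R^{d+1}$. The conditions $2|x\cdot v|\le|v|^2\le R^2$ become

$$2|\tau|\le|y|^2+(R/r)^2\tau^2\le1. \tag{11}$$

This set lies in the ball of radius 2. Both it and its version with a strict first inequality converge to $\{2|\tau|\le|y|^2\le1\}$, which has volume $(d-1)a\omega_d$. There are two cases.

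Suppose that the dual lattice has a nonzero vector of length at most $k$. This vector has the form $(Rq',R^2q''/r)$ with $q\in\mathbb Z^d$, so $0<|q|\le kn/R^2$. Every $v$ satisfying (11) has $|q\cdot v|\le2k$ and has been discarded. Hence $\kappa(x)=0$.

Otherwise we use the transference theorem [1]: the covering radius of a lattice in $\mathbb R^d$, times the length of a shortest nonzero dual vector, is at most $d/2$. The Voronoi cells of $\Lambda$ thus have diameter at most $d/k=o(1)$. Counting cells shows that either version of (11) contains

$$(1+o(1))(d-1)a\omega_dR^{d+1}/r$$

points of $\Lambda$. With (2), this proves the upper bound. If $R\ge k\sqrt n$, then $Q<1$. The first case cannot occur and nothing is discarded, so the lower bound holds as well.

It remains to sample when $p<1$. The conditions in (a), (b) and (2) define only $R^{O(1)}$ distinct subsets of $V_0$. Indeed, each such subset is determined by at most $d$ faces of an arrangement of $R^{O(1)}$ hyperplanes in a parameter space of dimension at most $d+1$. For (b), the parameters are $\xi$ and the threshold.

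By Bernstein's inequality and a union bound, some outcome makes all the sampled counts differ from their means $\mu$ by $O(\sqrt{\mu\log n}+\log n)$. By (4), $pR^{d+1}/n=\sqrt k\log n$. Hence $m\sim p\omega_dR^d$, and the errors are $o(m)$ in (a) and (b), and $o(W/n)$ in (c).

Whether or not $p=1$, we have $m=O(\sqrt k(n/R)\log n)$. We also have $W/n\to\infty$; for $p=1$ this follows from $(d+1)\alpha\ge1$. Adding the $3^d-1$ neighbors therefore affects none of the estimates. ■

We use these stencils from now on. By (a), uniformly over unit vectors $\nu$,

$$\sum_{v\in V}|v\cdot\nu|=(2+o(1))W,\qquad\sum_{v\in V}vv^T=mR^2\Big(\frac{I}{d+2}+o(1)\Big). \tag{12}$$

Also, uniformly for $\delta n\le r\le n$,

$$P(S_r)=(1+o(1))\,d\omega_dWr^{d-1}. \tag{13}$$

To see this, let $\Phi(\rho)$ be the fraction of the unit ball with $v_1>\rho$. Near the sphere, $|x+v|=|x|+v\cdot x/|x|+o(R)$. A pixel at depth $\rho R$ thus has $m(\Phi(\rho)+o(1))$ neighbors outside. The pixels with depth between $\rho R$ and $\rho'R$ number $d\omega_dr^{d-1}R(\rho'-\rho+o(1))$. Since $\int_0^1\Phi=a$, (13) follows.

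Pairs within a finite set $X$ cancel in $\kappa(X)$, so

$$\kappa(X)\le P(X),\qquad\kappa(S_r)=P(S_r). \tag{14}$$

This is a discrete form of the nonlocal calibrations in [5, 16]. By (13) and (14), the sum of $\kappa-\kappa_0$ over $S_n\setminus S_{\delta n}$ is $o(Wn^{d-1})$. Combining this with the one-sided bound in (c) gives

$$\sum_{x\in S_n\setminus S_{\delta n}}|\kappa(x)-\kappa_0(x)|=o(Wn^{d-1}). \tag{15}$$

The next lemma plays the role of the compactness theorem of [4], which does not apply directly to sparse stencils.

**Lemma 3 (Isoperimetry and Compactness)**

*(a) Every finite set $X$ of lattice points satisfies $P(X)\ge cW|X|/(R+|X|^{1/d})$.*

*(b) Let $G$ be a bounded connected open set whose boundary has measure zero, and let $\ell/R\to\infty$. Suppose that the sets $X/\ell$ are uniformly bounded and $P(X)=O(W\ell^{d-1})$. Suppose also that, for each compact $K\subset G$, only $o(W\ell^{d-1})$ pairs $(x,x+v)$ with $x\in\ell K$ and $v\in V$ are separated by $X$. Then, along a subsequence, either $X$ or its complement contains $o(\ell^d)$ pixels of $\ell G$.*

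*(c) The inequality in (a) holds with $P_\Omega$ in place of $P$ when $X\subset\Omega$ and $|X|\le|\Omega|/2$.*

**Proof:** For $y\in\mathbb Z^d$, Parseval's identity gives

$$|X\triangle(X+y)|=\int_{[-1/2,1/2]^d}4\sin^2(\pi y\cdot\xi)\,|\widehat{1_X}(\xi)|^2\,d\xi.$$

The sum of the left side over $y\in V$ is $2P(X)$. Lemma 2(b) therefore bounds it by $CP(X)/m$ whenever $|y|\le R$. Splitting longer translations into steps gives

$$|X\triangle(X+y)|\le C(R+|y|)P(X)/W. \tag{16}$$

Since $\sum_y|X\cap(X+y)|=|X|^2$, some $y$ with $|y|\le C|X|^{1/d}$ has $|X\cap(X+y)|\le|X|/2$. This proves (a).

For (b), replace the pixels of $X$ by unit cubes and rescale by $1/\ell$. By (16), a translation by $y\in\mathbb R^d$ changes the resulting indicator by $O(R/\ell+|y|)$ in $L^1$. The Kolmogorov–Riesz theorem gives a subsequence converging in $L^1$ to an indicator $\chi$. For $\phi\in C_c^\infty(G)$, the hypothesis implies

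$$\sum_{v\in V}v_i\sum_x\big(1_X(x+v)-1_X(x)\big)\phi(x/\ell)=o(mR^2\ell^{d-1}).$$

By summation by parts, Taylor's formula and (12), the left side equals

$$-\frac{mR^2\ell^{d-1}}{d+2}\Big(\int\chi\,\partial_i\phi+o(1)\Big).$$

Thus $\chi$ has zero gradient on $G$, and equals 0 or 1 throughout $G$.

For (c), use the coordinates of $\Omega$, and let $\Gamma$ be the set of its pixels within distance $R$ of $\mathbb Z^d\setminus\Omega$. Call $v\in V$ *inward* at $x$ if $|v_i|\ge R/(2\sqrt d)$ for all $i$, with $v_i>0$ exactly when $x_i\le M/2$. By Lemma 2(a), each $x$ has at least $cm$ inward vectors.

For $x\in X\cap\Gamma$ and inward $v$, the path $x+jv$, $0\le j\le M/(2R)$, stays in $\Omega$. It either lies in $X$ or contains a pair counted by $P_\Omega(X)$. For such $v$, each coset of $\mathbb Zv$ has $O(1)$ points in $\Gamma$. Counting these paths gives $cm|X\cap\Gamma|\le CP_\Omega(X)+Cm|X|R/M$. Hence

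$$P(X)\le P_\Omega(X)+m|X\cap\Gamma|\le CP_\Omega(X)+CW|X|/M. \tag{17}$$

Together with (a), this proves (c) for $|X|\le c'M^d$, where $c'$ is a small constant. If (c) failed for larger sets, some subsequence would have $c'M^d\le|X|\le M^d/2$ and $P_\Omega(X)=o(WM^{d-1})$. By (17), part (b) applies with $\ell=M$ and $G=(0,1)^d$, and gives a contradiction. ■

The last lemma adapts the classical density estimate for minimal surfaces.

**Lemma 4 (Location of Small Pieces)** *Let $U$ minimize $F_A$, and let $X$ be $U$ or $A\setminus U$. Suppose that $|X|\le|\Omega|/2$ and $|h_A|(R+|X|^{1/d})=o(W)$. Then every pixel of $X$ is within distance $O(R\log R+|X|^{1/d})$ of $\Omega\setminus A$.*

**Proof:** Let $x\in X$ be at distance $\rho$ from $\Omega\setminus A$. Let $Y$ be the part of $X$ within distance $r$ of $x$, and put $y(r)=|Y|$. If $r+R<\rho$, then $b=0$ on $Y$. Moving $Y$ to the other side of the cut cannot lower $F_A$, so

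$$P_\Omega(Y)\le2E(Y,X\setminus Y)+|h_A|\,|Y|.$$

By Lemma 3(c), the last term is $o(P_\Omega(Y))$. Also $E(Y,X\setminus Y)\le m(y(r+R)-y(r))$. Using Lemma 3(c) again,

$$y(r+R)\ge y(r)\Big(1+\frac{cR}{R+y(r)^{1/d}}\Big).$$

Starting from $y(0)=1$, the count reaches $R^d$ within $O(\log R)$ steps. After that, $y^{1/d}$ increases by at least $cR$ per step. Since $y\le|X|$, the bound on $\rho$ follows. ■

**Proof of Theorem 2 (Alternating Nested Balls) and Theorem 3(b):** We show that the stencil can be chosen strict for all the images in question. Recovery then follows from Lemma 1.

Suppose that this fails for every $C=k$. We obtain a sequence satisfying (10) for which each stencil of Lemma 2 fails to be strict for some image. Either the images are alternating or $R\ge k\sqrt n$. For some region $A$, the function $F=F_A$ then has a nonempty proper minimizer $U$, and $F(U)\le0$. Write $h=h_A$. We pass to subsequences freely.

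*The background.* Suppose that $A=\Omega\setminus S$ with $S=S_{r_N}$. We may assume that $A$ is brighter than its neighbor. Then

$$F(U)=P_\Omega(U)-h|U|,\qquad h=P(S)/|A|=O(Wn^{d-1}/M^d)=o(W/M).$$

Lemma 3(c) excludes $|U|\le|\Omega|/2$. So $T=\Omega\setminus U$ contains $S$, has fewer than $|\Omega|/2$ pixels, and satisfies

$$P_\Omega(T)\le h|U|<P(S).$$

Lemma 3(c) and (13) give $|T|=O(n^d)$. Apply Lemma 4 to $T\setminus S$. It shows that $T$ lies within $O(n)$ of the center, and hence farther than $R$ from the frame. Since $\kappa\ge0$, (14) gives

$$P_\Omega(T)=P(T)\ge\kappa(T)\ge\kappa(S)=P(S),$$

a contradiction.

*The other regions.* Now let $A=S_t\setminus S_s$. We may assume that $A$ is brighter than its outer neighbor. Put $\theta=0$ if $s=0$. Otherwise put $\theta=1$ if the inner neighbor is brighter than $A$, and $\theta=-1$ if it is darker. The case $\theta=1$ does not arise for alternating images. We may assume that $\theta$ is fixed and that $s/n$ and $t/n$ converge. Since $b(A)=P(S_t)-\theta P(S_s)$, (13) gives

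$$h=W\mu+o(W/n),\qquad\mu=d\,\frac{t^{d-1}-\theta s^{d-1}}{t^d-s^d}.$$

If $\theta\le0$, then $\mu\ge d/t$. If $\theta=1$, then $\mu$ is the mean of $(d-1)/|x|$ over the continuous shell. Since $t-s\ge\gamma n$,

$$\mu\ge\frac{d-1}{t}+\frac cn,\qquad\text{and}\qquad\mu\le\frac{d-1}{s}-\frac cn\ \text{ if }\theta=1. \tag{18}$$

We first show that one side of the cut is small. On $[s,t]$, let $\eta(r)=\mu r/d+Br^{1-d}$, with $B$ chosen so that $\eta(t)=1$. For $s=0$ this means $\eta(r)=r/t$. Then

$$\eta'+(d-1)\eta/r=\mu,\qquad\eta(s)=\theta.$$

If $\theta\le0$, the function $\eta$ is increasing. If $\theta=1$, then $B>0$, so $\eta$ is positive and strictly convex. In each case $|\eta|<1$ on $(s,t)$. Also $\eta'=O(1/n)$ and $\eta''=O(1/n^2)$ there. Extend $\eta$ by constants outside $[s,t]$, and set

$$\psi(x,y)=\eta\Big(\frac{|x|+|y|}2\Big)\operatorname{sgn}(|y|-|x|),\qquad g(x)=\sum_{v\in V}\psi(x,x+v).$$

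At every pixel, $g(x)=\eta(|x|)\kappa(x)+O(W/n)$. If $x\in A$ is farther than $R$ from both spheres and $|x|>\delta n$, Taylor's formula and (12) give

$$g(x)=\eta(|x|)\kappa(x)+W\eta'(|x|)+o(W/n)=h+\eta(|x|)\big(\kappa(x)-\kappa_0(x)\big)+o(W/n).$$

Only $o(n^d)$ pixels lie within $R$ of the spheres. If $s=0$, the sum of $|g-h|$ over $S_{\delta n}$ is $O(\delta Wn^{d-1})$ by (13) and (14). Using (15) and letting $\delta\to0$, we obtain

$$\sum_{x\in A}|g(x)-h|=o(Wn^{d-1}).$$

There are $O(Wn^{d-1})$ stencil pairs leaving $A$, and on them $\psi(x,y)=\operatorname{sgn}(f(x)-f(y))+O(R/n)$. Pairs within $U$ cancel in $g(U)$. Therefore

$$0\ge F(U)=\sum_{x\in U,\ y\in A\setminus U}w(x-y)\big(1-\psi(x,y)\big)+o(Wn^{d-1}). \tag{19}$$

Let $G=\{x:\lim s/n<|x|<\lim t/n\}$, which is connected because $d\ge2$. All terms of the sum in (19) are nonnegative. The factor $1-\psi$ is bounded away from zero when $x/n$ lies in a compact subset of $G$. Moreover, $F(U)\le0$ implies

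$$P(U)\le P(A)+|b(U)|+h|U|=O(Wn^{d-1}).$$

So Lemma 3(b) applies with $\ell=n$. One of $U$ and $A\setminus U$, which we call $X$, has $o(n^d)$ pixels.

By Lemma 4, $X$ lies within $o(n)$ of the bounding spheres. It splits into an outer part and an inner part, with no stencil pair between them. The inner part is empty if $s=0$. Thus $F(U)$ is the sum of the contributions of the two parts. We check that each nonempty part $Y$ contributes a positive amount.

Suppose first that $X=U$.

- An outer part, or an inner part with $\theta=-1$, contributes $P(Y)-h|Y|$. This is positive by Lemma 3(a), since $R+|Y|^{1/d}=o(n)$.
- An inner part with $\theta=1$ contributes $P(S_s\cup Y)-P(S_s)-h|Y|$, which is at least $\kappa(Y)-h|Y|$ by (14). Here $R\ge k\sqrt n$, so this is positive by (18) and the two-sided estimate of Lemma 2(c).

Suppose next that $X=A\setminus U$, so that $F(U)=E(X,A\setminus X)-b(X)+h|X|$.

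- An outer part contributes $P(S_t\setminus Y)-P(S_t)+h|Y|\ge h|Y|-\kappa(Y)$. This is positive by (18) and the upper bound of Lemma 2(c).
- An inner part with $\theta=-1$ contributes $P(S_s\cup Y)-P(S_s)+h|Y|\ge\kappa(Y)+h|Y|>0$.
- An inner part with $\theta=1$ contributes $P(Y)+h|Y|>0$.

Since $X$ is nonempty, $F(U)>0$. This contradiction proves strictness.

It remains to prove the last statement of Theorem 3(b). Let $u$ solve (1), and let $\Pi$ average over the regions. Choose an image $f'$ of nested balls with the same regions, whose jumps agree in sign with the nonzero jumps of $\Pi u$. The stencil is strict for $f'$, so the associated image $h'=\Pi b'$ is a subgradient of the seminorm TV at $f'$. Hence

$$\mathrm{TV}(u)\ge\langle h',u\rangle=\langle b',\Pi u\rangle=\mathrm{TV}(\Pi u).$$

If $u\ne\Pi u$, then $\|\Pi u-f\|_2<\sigma$. So $\Pi u$ is a solution at which the constraint is inactive, and it minimizes TV globally. It must be constant, because the stencil contains the orthogonal neighbors. But no constant image is feasible when $\sigma<\|f-\operatorname{avg}(f)\|_2$. Therefore $u=\Pi u$. ■
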